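# ON THE CHOICE OF THE LOCATING FUNCTION IN LOCAL LINEAR ESTIMATION OF THE CONDITIONAL MODE: GAUSSIAN REGRESSORS AND TRUNCATED RESPONSES

Claude

*Autonomous unpublished manuscript*

We compare the prediction errors of the local linear and the kernel estimators of a conditional mode under left truncation. The regressor is Gaussian in a Hilbert space, with eigenvalues $\lambda_k\sim\kappa k^{-a}$. The conditional density is smooth with a nondegenerate mode, the truncation weights are bounded, and the bandwidth exceeds the typical nearest neighbour distance by a fixed factor. We first obtain an almost sure expansion of both errors. We then show that the distance $d$, used as locating function, can give a lasting gain over the kernel method if and only if $a>3$. Precisely, for bandwidths of minimal order and models in which the kernel error decays no faster than some power of $1/\ln n$, the sharp lower bound for the upper limit of the ratio of the errors is $\min\{1,(a^2+3)/(3(a-1)^2)\}$. The locating function $d^q$ does asymptotically at least as well as the kernel method in all single-index models with nonconstant mode if and only if $q\ge a/(a-1)$. Finally, with a Gaussian kernel and a known covariance, one linear locating function gives an error $O((\ln n)^{-2(a-1)})$. For $a>2$, this beats the rate of every power of the distance in some models.

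*Keywords:* functional regressors, left truncation, conditional mode, local linear estimator, locating function, relative efficiency

*Classification:* 62G07, 62G20, 62R10, 62N99

## 1. INTRODUCTION

Kernel smoothing is the basic nonparametric method for a covariate with values in a function space [10]. Its local linear version, introduced in [1], fits a line in a single real variable $\beta(X_i,x)$, called the locating function. Boudada and Leulmi [3] adapted this method to the conditional mode of a left-truncated response and proved upper bounds on its error. Their evidence that it improves on the kernel method is numerical, and it uses the distance itself, $\beta=d$.

This choice is not covered by their theorems. Their hypothesis (H7) requires $h\int_{B(x,h)}\beta\,\mathrm d\mathbf P_X=o(\int_{B(x,h)}\beta^2\,\mathrm d\mathbf P_X)$, whereas $d^2\le hd$ on the ball $B(x,h)$. Moreover, their simulated curves depend on only one or two real parameters. So we ask: *when the regressor is really infinite dimensional, how much can the locating function gain, and which one should be used?*

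The available results do not decide this. The leading kernel bias at a fixed curve is given in [8], in terms of the derivative at zero of the regression on the distance. Upper bounds for fits with a functional slope, or with many coefficients, are proved in [2, 9, 12]. The last of these reaches polynomial rates for supersmooth regressions and exponentially decreasing eigenvalues. For one locating function, [14] gives recent consistency results and compares the two methods by simulation. Extrapolation to distance zero is studied for vector covariates in [4, 16]. Exact asymptotics of the kernel smoother in growing finite dimension are derived in [17]. We know of no computation of the ratio of the two prediction errors in infinite dimension.

We compute this ratio for Gaussian regressors with $\lambda_k\sim\kappa k^{-a}$, under the smoothness, truncation and bandwidth conditions (H1)–(H5) below. To first order, the kernel estimator treats the test curve as a ridge filter does, and a fit on $d^q$ corrects this filter with a step of size $2a/(q(a-1))$. For $q=1$ the step overshoots. With Brownian regressors it multiplies the error by 5 or by 9 in two simple models. For $a>3$, however, it reduces the error when the gradient of the mode is rough enough, and we find the largest possible gain. We also find the powers of $d$ that never lose in single-index models, and a linear locating function, built from the covariance, that improves the rate.

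Exponential tilting is the classical tool for Gaussian small balls [13], and the logarithmic size of a randomly centred ball is known from [5, 6]. Here we also need the slope of a conditional expectation across the thin shell that carries the mass of the ball.

Section 2 defines the estimators. Section 3 gives the expansion of the error and Section 4 the comparisons. Section 5 lists some values of the limits. The longer proofs are in the Appendix.

## 2. MODEL AND ESTIMATION

Let $\mathcal F$ be a separable Hilbert space and $d(u,x)=\|u-x\|$. The pair $(X,Y)$ takes values in $\mathcal F\times\mathbb R$. We write $P_X$ for the law of $X$, $F$ for the distribution function of $Y$, and $f(y|x)$ for the conditional density. The truncation variable $T$ is independent of $(X,Y)$ and has distribution function $G$. The endpoints of the support of $F$ are $a_F,b_F$, and similarly for $G$.

We observe i.i.d. triples $(X_i,Y_i,T_i)_{i\le n}$ with the law of $(X,Y,T)$ given $Y\ge T$. The symbols $\mathbb E$ and $\mathbf E$ refer to the untruncated and the observed law, and $\mu=\mathbb P(Y\ge T)$. If $G(a_F)>0$, then for integrable $\psi$,

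$$\mathbf E\big[\psi(X_1,Y_1)/G(Y_1)\big]=\mu^{-1}\mathbb E\,\psi(X,Y).\tag{1}$$

The Lynden-Bell estimator of $G$ is

$$G_n(y)=\prod_{T_i>y}\Big(1-\frac1{nC_n(T_i)}\Big),\qquad C_n(y)=\frac1n\sum_{i=1}^n1_{\{T_i\le y\le Y_i\}}.$$

Let $K,H$ be kernels, let $h,h_H$ be deterministic bandwidths, and put $Z_i(y)=h_H^{-1}H((y-Y_i)/h_H)$. As in [3], $f_n(y|x)$ is the intercept $c$ in the problem

$$\min_{c,c'}\sum_{i=1}^n\big[Z_i(y)-c-c'\beta(X_i,x)\big]^2\,\frac{K(d(X_i,x)/h)}{G_n(Y_i)}.$$

We set $f_n=0$ when the intercept is undefined. The mode $\theta(x)$ maximizes $f(\cdot|x)$ on a compact interval $I$, and it is estimated by a measurable maximizer of $f_n(\cdot|x)$ on $I$.

For $\beta=d^q$ with $0<q<\infty$, we call this estimator $\theta_{n,q}$. Thus $\theta_{n,1}$ is the estimator computed in [3]. By convention, $\theta_{n,\infty}$ is the kernel estimator, obtained by imposing $c'=0$ (compare [11]). The criterion is the prediction error at a new curve,

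$$MSE_n(q)=\|\theta_{n,q}-\theta\|_2^2,$$

where $\|\cdot\|_2$ is the norm of $L^2(P_X)$. A model is called *single-index* if $f(y|x)=f_0(y|\langle g,x\rangle)$ for some nonzero $g\in\mathcal F$.

## 3. ALMOST SURE EXPANSION OF THE PREDICTION ERROR

We work under the following assumptions.

**(H1)** $X=\sum_k\sqrt{\lambda_k}\,\xi_ke_k$, where $(e_k)$ is an orthonormal basis, the $\xi_k$ are independent standard normal variables, and $0<\lambda_k\sim\kappa k^{-a}$ with $\kappa>0$, $a>1$.

**(H2)** For some open interval $I'\supset I$, $f$ is bounded and has bounded Fréchet derivatives of each order on $I'\times\mathcal F$. The values of $\theta$ lie in a compact subset of the interior of $I$. For some $c_0>0$,
$$f(\theta(x)|x)-f(y|x)\ge c_0(y-\theta(x))^2,\qquad y\in I,\ x\in\mathcal F.$$

**(H3)** $G$ is continuous, $G(a_F)>0$ and $b_G<b_F$.

**(H4)** $K$ is bounded, measurable and zero outside $[0,1]$, and $K(r)\asymp(1-r)^\ell$ on $[0,1)$ for some $\ell\ge0$. The kernel $H$ is a Lipschitz probability density with compact support.

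**(H5)** $h_H=n^{-o(1)}$ and $h_H(\ln n)^M\to0$ for every $M$. Moreover $h\to0$ and
$$\liminf_n\,h\,(\ln n)^{(a-1)/2}>A_*,\qquad A_*^2=\kappa\,\frac{a+1}a\Big(\frac{\pi/a}{\sin(\pi/a)}\Big)^a\Big(\frac{a^2-1}{2a}\Big)^{a-1}.$$

**Remark 3.1.** (H2) holds for $Y=\theta(X)+\varepsilon$ and $I$ large enough, if $\theta$ and each of its derivatives are bounded and the independent error has a smooth, compactly supported density with a unique, nondegenerate maximum at 0. We call this a *location model*. (H4) allows the uniform and the quadratic kernel. The constant $A_*$ cannot be lowered: for $h=A(\ln n)^{-(a-1)/2}$ with $A<A_*$, Lemma A.1(i) shows that the ball around a new curve contains no observation with probability tending to one.

Put $p=2a/(a-1)$. Define $\tau=\tau(h)$, $v_k=v_k(\tau)$ and $N$ by

$$v_k=\frac{\tau\lambda_k}{1+\tau\lambda_k},\qquad h^2=\frac1\tau\sum_kv_k(2-v_k),\qquad N=\frac{\tau h^2}2.\tag{2}$$

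The middle expression decreases strictly to 0 in $\tau$, so $\tau$ is well defined for small $h$. With $V=\sum v_k$, Riemann sums give $V\sim\frac{\pi/a}{\sin(\pi/a)}(\kappa\tau)^{1/a}$ and

$$\sum v_k^2\sim\frac{a-1}aV,\qquad\sum v_k^2(1-v_k)\sim\frac{a-1}{2a^2}V,\qquad\sum\ln(1+\tau\lambda_k)\sim aV.\tag{3}$$

Hence $N\sim\frac{a+1}{2a}V$ and $\tau\asymp h^{-p}$. The last condition of (H5) means that $\limsup(a-1)N/\ln n<1$. Also,

$$p_\tau:=\frac{2N}{\sum_kv_k^2(3/2-v_k)}\longrightarrow p.$$

By the implicit function theorem, $\theta$ has bounded derivatives of each order. Write $x_k=\langle x,e_k\rangle$ and $\partial_k\theta=\langle\nabla\theta,e_k\rangle$, and set

$$\nu_k=\lambda_k\|\partial_k\theta\|_2^2,\qquad\Psi_t(\tau)=\sum_k\nu_k(1-v_k)^2(1-tv_k)^2.$$

**Theorem 3.2.** Under (H1)–(H5), for every $q\in(0,\infty]$, almost surely,

$$MSE_n(q)^{1/2}=\Psi_{p/q}(\tau)^{1/2}+o\big(\Psi_0(\tau)^{1/2}\big)+O(\Delta),$$

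where $\Delta=h^2$ in general and $\Delta=1/\tau$ in a single-index model.

*Proof.* Fix $x$ and put $\Phi_x=\mathbb EK(d(X,x)/h)$. Let $\mathbb E_K$ be expectation with the weight $K(d(X,x)/h)/\Phi_x$. For a function $m$ on $\mathcal F$, the population smoothers are

$$\mathcal S_\infty m=\mathbb E_Km,\qquad\mathcal S_qm=\mathbb E_Km-\frac{\mathrm{Cov}_K(m,\beta)}{\mathrm{Var}_K\beta}\,\mathbb E_K\beta.$$

Let $\tilde\theta_q(x)$ maximize the pseudo-estimator $\tilde f(y|x)=\mathcal S_qf(y|\cdot)$ on $I$. Put

$$m_x(u)=-\frac{\partial_yf(\theta(x)|u)}{\partial_y^2f(\theta(x)|x)},$$

so that $m_x(x)=0$ and $\nabla m_x(x)=\nabla\theta(x)$. Fix an integer $M>2p$, and let $Q_x$ be the Taylor polynomial of degree $M$ of $m_x$ at $x$. For $\operatorname{Re}z>0$, define

$$b(z,x)=\frac{\mathbb E\big[Q_x(X)e^{-z\|X-x\|^2/2}\big]}{\mathbb E\,e^{-z\|X-x\|^2/2}}.$$

We regard $b(z)$ as an element of $L^2(P_X)$ and use the decomposition

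$$\theta_{n,q}-\theta=(\theta_{n,q}-\tilde\theta_q)+\Big(b(\tau)+\frac{p_\tau}q\,\tau b'(\tau)\Big)+E_q,\tag{4}$$

which defines $E_q$. We have $Nh^{M+1}=o(1/\tau)$ and $|\Psi_t^{1/2}-\Psi_{t'}^{1/2}|\le|t-t'|\Psi_0^{1/2}$. The theorem therefore follows from the next three lemmas. □

The lemmas assume (H1)–(H5). The notation $O(h^\infty)$ means $O(h^j)$ for every $j$.

**Lemma 3.3.** Almost surely, $\|\theta_{n,q}-\tilde\theta_q\|_2=O(h^\infty)$.

**Lemma 3.4.** The $L^2$-valued function $b$ is analytic in $\operatorname{Re}z>0$, and bounded there for $|z|\ge1$. There is $\eta_0>0$, depending only on $a$, such that for every $\epsilon\in(0,1/2]$,

$$\|E_q\|_2=O\Big(\tau^{-\eta_0}\sup_{|z/\tau-1|\le\epsilon}\|b(z)\|_2+Nh^{M+1}\Big).$$

**Lemma 3.5.** Uniformly for bounded real $t$,

$$\|b(\tau)+t\tau b'(\tau)\|_2=\Psi_t(\tau)^{1/2}+O(\Delta).$$

Moreover, $\sup_{|z/\tau-1|\le1/2}\|b(z)\|_2=O(\Psi_0(\tau)^{1/2}+\Delta)$.

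## 4. COMPARISON WITH THE KERNEL ESTIMATOR

### 4.1. Exact limits

Put $\mathcal R(t,\rho)=1-t\rho+t^2\rho(\rho+1)/6$. For $0<\rho<2$, the substitution $v=y/(1+y)$ and the moments of the Beta$(\rho,2-\rho)$ law give

$$\int_0^\infty(1-v)^2(1-tv)^2y^\rho\,\frac{\mathrm dy}y=\Gamma(\rho)\Gamma(2-\rho)\,\mathcal R(t,\rho)>0.\tag{5}$$

**Theorem 4.1.** Assume (H1)–(H5) and let $0<q<\infty$. The following statements hold almost surely.

(i) Suppose that $\|\partial_k\theta\|_2^2\sim\varsigma k^{-\alpha}$ with $\varsigma>0$ and $1<\alpha<a-1$. In a single-index model, $1<\alpha<a+1$ suffices. Then, with $\rho=(a+\alpha-1)/a$,

$$MSE_n(\infty)\sim\frac{\varsigma\kappa}a\,\Gamma(\rho)\Gamma(2-\rho)(\kappa\tau)^{-\rho},\qquad\frac{MSE_n(q)}{MSE_n(\infty)}\to\mathcal R(p/q,\rho).$$

(ii) In a single-index model with nonconstant $\theta$ and $\sum g_k^2/\lambda_k<\infty$, we have $MSE_n(\infty)\asymp\tau^{-2}$, and the ratio tends to $(1-p/q)^2$.

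(iii) In a location model with $\theta(x)=\exp(1/(1+\|x\|^2))$, we have $MSE_n(\infty)\asymp h^4$, and the ratio tends to $(1-2/q)^2$.

The operator in (iii) has the form used in Example 1 of [3]. None of the limits depends on $G$, $K$ or $H$.

### 4.2. The distance as locating function

For $q=1$, the limit in (i) is

$$1+\frac{2(a+\alpha-1)(\alpha+2-a)}{3(a-1)^2}.\tag{6}$$

It is below 1 exactly when $\alpha<a-2$, which is possible only for $a>3$. The next theorem shows that this threshold needs no index structure and no regular decay of the gradient. We only exclude models in which the kernel error is smaller than every power of $1/\ln n$, as happens when $Y$ is independent of $X$.

**(H6)** For some $M_0$, almost surely, $MSE_n(\infty)$ is not $O((\ln n)^{-M_0})$.

**Theorem 4.2.** Assume (H1)–(H6), with $h=A(\ln n)^{-(a-1)/2}$ and $A>A_*$. Then, almost surely,

$$\limsup_n\frac{MSE_n(1)}{MSE_n(\infty)}\ \ge\ \min\Big\{1,\frac{a^2+3}{3(a-1)^2}\Big\}.$$

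For every $a>1$, the right side is the infimum of the left side over the models satisfying the assumptions. It equals 1 for $a\le3$ and lies in $(1/3,1)$ for $a>3$.

### 4.3. Powers of the distance

**Theorem 4.3.** Let $0<q<\infty$. The inequality

$$\limsup_n\frac{MSE_n(q)}{MSE_n(\infty)}\le1\quad\text{a.s.}$$

holds in every single-index model with nonconstant mode satisfying (H1)–(H5) if and only if $q\ge a/(a-1)$. For such $q$, every model satisfying (H1)–(H5) obeys, almost surely,

$$MSE_n(q)^{1/2}\le(1+o(1))\,MSE_n(\infty)^{1/2}+O(h^2).$$

*Proof.* The condition on $q$ means $t=p/q\le2$. Then $|1-tv_k|\le1$, so $\Psi_t\le\Psi_0$, and Theorem 3.2 gives the last claim.

In a single-index model with nonconstant mode, $\nu_k$ is a fixed positive multiple of $\lambda_kg_k^2$. If $\sum g_k^2/\lambda_k=\infty$, then $\tau^2\Psi_0\to\infty$ by monotone convergence. So $\Delta=o(\Psi_0^{1/2})$ and the upper limit is at most 1. If the series converges, the ratio tends to $(1-t)^2$ by Theorem 4.1(ii). This is at most 1 if and only if $t\le2$, which also proves necessity. □

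For $q=p$, the limit is $(2-\rho)(3-\rho)/6<1/3$ in case (i) of Theorem 4.1, and 0 in case (ii).

### 4.4. A locating function that improves the rate

In case (i) of Theorem 4.1, every power of the distance has an error of order at least $(\ln n)^{-(a+\alpha-1)}$ under (H5). One linear locating function can do better. The idea comes from the classical design bias of the kernel estimator, which involves the design only through its score [7]. We fit a line in the direction of the score.

**Theorem 4.4.** Assume (H1)–(H3) with known $(\lambda_k,e_k)$, and take $H,h_H$ as in (H4) and (H5). Replace $K(d/h)$ by $\exp(-\tau d^2/2)$, where $\tau=(c\ln n)^a$ and $c>0$ is small enough that $\lim aN/\ln n<1$. Take

$$\beta(u,x)=\sum_{k\le J}\frac{x_k(u_k-x_k)}{\lambda_k},\qquad J=\lceil(\ln n)^2\rceil.$$

Then the local linear mode estimator $\theta_n^{\rm sc}$ satisfies, almost surely,

$$\|\theta_n^{\rm sc}-\theta\|_2^2=O\big((\ln n)^{-2(a-1)}\big).$$

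This rate is strictly faster whenever $1<\alpha<a-1$. The direction does not depend on the response.

## 5. NUMERICAL VALUES

Brownian motion in $L^2[0,1]$ has $a=2$ and $e_k(s)=\sqrt2\sin((k-\frac12)\pi s)$. The index $g=1$ has $\alpha=2$, and $g(s)=s$ falls under Theorem 4.1(ii). Table 1 gives the resulting limits.

| Regressor | Model | $\beta=d$ | $\beta=d^2$ | $\beta=d^4$ |
|---|---|---|---|---|
| Brownian | index $\int_0^1X(s)\,\mathrm ds$ | 5 | 1/2 | 1/8 |
| Brownian | index $\int_0^1sX(s)\,\mathrm ds$ | 9 | 1 | 0 |
| any $a$ | Theorem 4.1(iii) | 1 | 0 | 1/4 |
| $a=6$ | $\alpha=2$ | 47/75 | 31/150 | 271/600 |

**Tab. 1.** Limits of $MSE_n(q)/MSE_n(\infty)$.

These values are not simulated. Since $N=O(\ln n)$, they may be approached very slowly.

## CONCLUSION

Under our assumptions, whether the local linear mode estimator beats the kernel one depends on the locating function. The distance gives no lasting gain for $a\le3$, and a gain by a factor less than three for $a>3$. The powers $q\ge a/(a-1)$ are exactly those that never lose in single-index models. With a Gaussian kernel and known covariance, the score of the design can improve the rate itself. Data-driven bandwidths, unbounded truncation weights and non-Gaussian regressors are not covered.

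## APPENDIX

The letters $c,C$ denote positive constants that do not depend on $x$, $h$ or $n$.

**Tilting.** Let $\Lambda$ be the covariance operator of $X$. For $x\in\mathcal F$ put $\zeta_k=x_k/\sqrt{\lambda_k}$. Under $P_X$, these are independent standard normal variables. Put $D=\|X-x\|^2/2$ and, for $\operatorname{Re}z>0$,

$$L_x(z)=\mathbb Ee^{-zD}=\prod_k(1+z\lambda_k)^{-1/2}e^{-v_k(z)\zeta_k^2/2}\ne0,\qquad\mathbb E_z[\,\cdot\,]=\frac{\mathbb E[\,\cdot\;e^{-zD}]}{L_x(z)}.$$

For real $z$, the law of $X-x$ under $\mathbb E_z$ is Gaussian, with mean and covariance

$$w_z=-(\mathrm{Id}+z\Lambda)^{-1}x,\qquad\Sigma_z=\Lambda(\mathrm{Id}+z\Lambda)^{-1}.$$

For $s>0$, let $\delta^2(s,x)=\mathbb E_s\|X-x\|^2$ and $\sigma^2(s,x)=\mathrm{Var}_s(sD)$. With $v_k=v_k(s)$,

$$s\delta^2=\sum v_k\big(1+(1-v_k)\zeta_k^2\big),\quad\sigma^2=\sum v_k^2\big(\tfrac12+(1-v_k)\zeta_k^2\big),\quad\frac{\partial\ln\delta}{\partial\ln s}=-\frac{\sigma^2}{s\delta^2}.\tag{7}$$

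We have $\delta(s/2,x)\le2\delta(s,x)$. By Minkowski's inequality and (2), $\|\delta(\tau,\cdot)^j\|_2\le C_jh^j$.

Let $Q_j$ be a bounded symmetric $j$-linear form. Wick's formula writes $\mathbb E_zQ_j(X-x,\dots,X-x)$ as a finite sum of contractions of $Q_j$ with copies of $w_z$ and $\Sigma_z$. This identity extends analytically to $\operatorname{Re}z>0$, with inner products extended bilinearly. In that half-plane $|1+z\lambda_k|\ge(1+|z|\lambda_k)/\sqrt2$, so

$$|\mathbb E_zQ_j(X-x,\dots,X-x)|\le C_j\|Q_j\|\,\delta(|z|,x)^j.\tag{8}$$

**Typical curves.** Let $\mathcal G_h$ be the set of $x$ such that $|\sum c_k(\zeta_k^2-1)|\le N^{2/3}$ for the three choices $c_k=v_k$, $v_k(1-v_k)$ and $v_k^2(1-v_k)$, evaluated at $\tau$. Bernstein's inequality gives

$$P_X(\mathcal G_h^c)\le6e^{-cN^{1/3}}=O(h^\infty).$$

Multiplying $s$ by $e^\eta$ changes each $v_k$ and each $1-v_k$ by a factor between $e^{-|\eta|}$ and $e^{|\eta|}$. So on $\mathcal G_h$ the logarithmic derivative in (7) is bounded away from 0 for $s\in[\tau/2,2\tau]$, and $\delta(\tau,x)/h=1+O(N^{-1/3})$. Hence there is $\tau_x$ with $\delta(\tau_x,x)=h$. Writing $N_x=\tau_xh^2/2$ and $\sigma^2=\sigma^2(\tau_x,x)$, we obtain from (3) and (7), uniformly on $\mathcal G_h$,

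$$\frac{\tau_x}\tau=1+O(N^{-1/3}),\quad\frac{2N_x}{\sigma^2}=p_\tau+O(N^{-1/3}),\quad\ln L_x(\tau_x)\sim\ln L_x(\tau)\sim-aN.\tag{9}$$

**Lemma A.1.** Under (H1) and (H4), the following hold uniformly for $x\in\mathcal G_h$ as $h\to0$.

(i) $-\ln\Phi_x\sim(a-1)N$ and $|\mathcal S_qm|\le CN(\mathbb E_Km^2)^{1/2}$. For $q<\infty$, $\mathrm{Var}_K(d^q/h^q)\asymp N^{-2}$.

(ii) Let $Q(u)=\sum_{j=1}^MQ_j(u-x,\dots,u-x)$ with $\|Q_j\|\le C$. Fix $\epsilon\in(0,1/2]$, and put $b(z)=\mathbb E_zQ$ and $b^*=\sup_{|z/\tau-1|\le\epsilon/2}|b(z)|$. Then $b^*=O(h)$ and

$$\mathcal S_qQ=b(\tau)+\frac{p_\tau}q\,\tau b'(\tau)+O(N^{-1/3}b^*)+O(h^\infty).$$

*Proof.* We proceed in three steps.

*1. A local limit theorem.* Put $S=N_x-\tau_xD$, so that $d^2/h^2=1-S/N_x$. Under $\mathbb E_{\tau_x}$, the variable $S$ is centred with variance $\sigma^2\asymp N$. With $v_k=v_k(\tau_x)$, its characteristic function $\chi$ satisfies

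$$\ln\chi(\omega)=i\omega N_x-\frac12\sum_k\Big[\ln(1+i\omega v_k)+\frac{i\omega v_k(1-v_k)\zeta_k^2}{1+i\omega v_k}\Big]=-\frac{\sigma^2\omega^2}2+O(N|\omega|^3).$$

The fractions have nonnegative real parts, and at least $cN$ of the $v_k$ exceed $1/2$. So $|\chi(\omega)|\le(1+\omega^2/4)^{-cN}$. For every $j$, the integral of $|\omega|^j|\chi|$ over $|\omega|>N^{-1/3}$ is therefore $O(h^\infty)$.

Let $\gamma$ be the density of $S$ under $\mathbb E_{\tau_x}$, and $\gamma_0$ the standard normal density. Fourier inversion gives, uniformly in $u$,

$$\gamma^{(j)}(u)=\sigma^{-j-1}\big\{\gamma_0^{(j)}(u/\sigma)+O(N^{-1/2})\big\},\qquad j=0,1,2.$$

In particular $\gamma\le CN^{-1/2}$ everywhere, and on $[0,N^{1/4}]$,

$$\gamma\asymp N^{-1/2},\qquad\gamma'/\gamma=O(N^{-3/4}),\qquad\gamma''/\gamma=-\sigma^{-2}+O(N^{-3/2}).\tag{10}$$

*2. The weighted law.* By (H4) and (10),

$$\Phi_x=L_x(\tau_x)e^{N_x}\int_0^{N_x}e^{-u}K\big(\sqrt{1-u/N_x}\big)\gamma(u)\,\mathrm du\asymp L_x(\tau_x)e^{N_x}N^{-\ell-1/2}.$$

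With (9), this gives the estimate of $\Phi_x$. The density of $S$ under $\mathbb E_K$ is proportional to the integrand. It is at most $Cu^\ell e^{-u}$ everywhere and at least $cu^\ell$ on $(0,1]$.

For $q<\infty$, put $U=(2N_x/q)(1-d^q/h^q)$. As a function of $S\in[0,N_x]$, it vanishes at 0, is bounded by $CN$, and has derivative $1+O(N^{-3/4})$ on $[0,N^{1/4}]$. Hence $\mathbb E_KU=O(1)$ and $\mathrm{Var}_KU\asymp1$. Since

$$\mathcal S_qm=\mathbb E_Km+\Big(\frac{2N_x}q-\mathbb E_KU\Big)\frac{\mathrm{Cov}_K(m,U)}{\mathrm{Var}_KU},$$

part (i) follows. Note that $\mathcal S_q1=1$ and $\mathcal S_qU=2N_x/q$.

*3. The slope across the shell.* The bound $b^*=O(h)$ follows from (8). Let $\bar Q(u)=\mathbb E[Q|S=u]$. Tilting and weighting do not change this function, and $\mathcal S_qQ=\mathcal S_q\bar Q(S)$. Fourier inversion gives

$$\gamma(u)\bar Q(u)=\frac1{2\pi}\int e^{-i\omega u}\chi(\omega)\,b(\tau_x(1+i\omega))\,\mathrm d\omega.$$

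Write $b(\tau_x(1+i\omega))=b_0+i\omega b_1+r(\omega)$, where $b_0=b(\tau_x)$ and $b_1=\tau_xb'(\tau_x)$. Cauchy's estimates give $|b_1|\le Cb^*$, and $|r(\omega)|\le Cb^*\omega^2$ for $|\omega|\le N^{-1/3}$. By (8), $|r(\omega)|\le C(1+|\omega|)$ for all $\omega$.

We omit terms $O(h^\infty)$ from now on. We get

$$\gamma\bar Q=b_0\gamma-b_1\gamma'+\varrho,\qquad|\varrho|\le Cb^*N^{-3/2},\qquad|\varrho'|\le Cb^*N^{-2}.$$

Divide by $\gamma$, differentiate, and use (10):

$$\bar Q(0)=b_0+O(b^*N^{-3/4}),\qquad\bar Q'(u)=\frac{b_1}{\sigma^2}+O(b^*N^{-3/2})\quad\text{on }[0,N^{1/4}].$$

The event $S>N^{1/4}$ has weighted probability $O(h^\infty)$, and $\bar Q$ is bounded on $[0,N_x]$. Thus $\mathcal S_\infty Q=b_0+O(b^*N^{-3/4})$.

For $q<\infty$, the variable $\bar Q(S)-\bar Q(0)-b_1U/\sigma^2$ has weighted $L^2$ norm $O(b^*N^{-3/2})$. By (i),

$$\mathcal S_qQ=b_0+\frac{2N_x}{q\sigma^2}\,b_1+O(b^*N^{-1/2}).$$

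Finally, (9) and Cauchy's estimates allow us to replace $\tau_x$ by $\tau$ and $2N_x/\sigma^2$ by $p_\tau$, at a cost $O(b^*N^{-1/3})$. □

Let $m$ have bounded derivatives up to order $M+1$, and let $Q$ be the Taylor polynomial of degree $M$ of $m-m(x)$ at $x$. The remainder is $O(h^{M+1})$ on the ball. So Lemma A.1 gives, on $\mathcal G_h$,

$$\mathcal S_qm-m(x)=\mathcal S_qQ+O(Nh^{M+1})=O(h).\tag{11}$$

**Lemma A.2.** Assume (H2). Suppose that $\tilde f-f(\cdot|x)$ and its first two derivatives are bounded on $I$ by a small enough $\epsilon$. Then $\tilde f$ has a unique maximizer $\tilde\theta$ on $I$, and

$$\tilde\theta-\theta(x)=-(1+O(\epsilon))\frac{\tilde f'(\theta(x))}{\partial_y^2f(\theta(x)|x)}.$$

If another function is uniformly within $\epsilon'$ of $\tilde f$, its maximizers are within $C\sqrt{\epsilon'}$ of $\tilde\theta$.

*Proof.* By (H2), $\partial_y^2f(\theta(x)|x)\le-2c_0$. So $\tilde f''\le-c_0$ on an interval of fixed radius $r$ around $\theta(x)$, and $\tilde f'$ has a zero $\tilde\theta$ within $\epsilon/c_0$ of $\theta(x)$. Outside this interval, $\tilde f\le\tilde f(\theta(x))-c_0r^2+2\epsilon$. Therefore $\tilde f(\tilde\theta)-\tilde f(y)\ge c(y-\tilde\theta)^2$ on $I$, which proves uniqueness and the last claim. The formula follows from the mean value theorem applied to $\tilde f'$. □

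By (11), this lemma applies to $\tilde f(\cdot|x)$ for $x\in\mathcal G_h$, with $\epsilon=O(h)$.

**Proof of Lemma 3.3.** We first check that

$$\sup_{y\ge a_F}|G_n(y)-G(y)|=O(n^{-1/3})\quad\text{a.s.}\tag{12}$$

For $y\ge b_G$, both functions equal 1. On $[a_F,b_G]$, the function $C_*=\mu^{-1}G(1-F)$ is bounded below and $1/C_*$ has bounded variation. Let $G^*$ be the distribution function of $T_1$, so that $\mathrm dG^*=\mu^{-1}(1-F)\,\mathrm dG$, and let $G_n^*$ be its empirical version. By the Dvoretzky–Kiefer–Wolfowitz inequality, $C_n-C_*$ and $G_n^*-G^*$ are uniformly $O(n^{-1/3})$ a.s. Hence

$$-\ln G_n(y)=\int_{(y,\infty)}\frac{\mathrm dG_n^*}{C_*}+O(n^{-1/3}),\qquad-\ln G(y)=\int_{(y,\infty)}\frac{\mathrm dG^*}{C_*}.$$

Integration by parts gives (12).

Rescale $\beta$ to $d^q/h^q$, which does not change the estimator. By (H5) and Lemma A.1(i), there are $\eta\in(0,1)$ and $\mathcal L=(\ln n)^C$ such that on $\mathcal G_h$,

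$$\Phi_x\ge n^{\eta-1},\qquad K(1+\beta^4)\le\mathcal L,\qquad\mathbb E_K\beta^2\le\mathcal L,\qquad\mathrm{Var}_K\beta\ge1/\mathcal L.\tag{13}$$

Write $K_i,\beta_i$ for the values at $X_i$. For $j=0,1,2$, put

$$\hat s_j=\frac\mu{n\Phi_x}\sum_i\frac{K_i\beta_i^j}{G_n(Y_i)},\qquad\hat t_j(y)=\frac\mu{n\Phi_x}\sum_i\frac{K_i\beta_i^jZ_i(y)}{G_n(Y_i)}.$$

Then $f_n=(\hat s_2\hat t_0-\hat s_1\hat t_1)/(\hat s_0\hat s_2-\hat s_1^2)$. The kernel estimator is $\hat t_0/\hat s_0$.

First put $G$ in place of $G_n$. By (1), the means are $\mathbb E_K\beta^j$ and $\mathbb E_K[\beta^jf(y|X)]+O(\mathcal Lh_H)$. The averaged terms, their variances and their Lipschitz constants in $y$ are at most $C\mathcal L/(\Phi_xh_H^2)\le n^{1-\eta+o(1)}$. Apply Bernstein's inequality on a grid of mesh $n^{-2}$ in $I$. For each $x\in\mathcal G_h$ and large $n$, with probability at least $1-n^{-3}$, all deviations from the means are at most $n^{-\eta/4}$, uniformly in $y$.

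By Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma, almost surely for large $n$, this bound fails only on a set of $x\in\mathcal G_h$ of $P_X$-measure at most $1/n$. Off that set, (12) and $|\beta|\le1+\beta^2$ show that restoring $G_n$ costs $O(\mathcal Ln^{-1/3})$. The last bound in (13) then gives

$$\sup_I|f_n-\tilde f|\le\mathcal L^C(n^{-\eta/4}+h_H)=O(h^\infty).$$

By Lemma A.2, $\theta_{n,q}-\tilde\theta_q=O(h^\infty)$ for these $x$. The remaining $x$ have measure $O(h^\infty)$, and $I$ is bounded. □

**Proof of Lemma 3.4.** The function $b(\cdot,x)$ is analytic, and (8) dominates it by a function of $x$ with finite moments of all orders. This gives the first claim.

On $\mathcal G_h$, Lemma A.2 gives $\tilde\theta_q(x)-\theta(x)=(1+O(h))\mathcal S_qm_x$. By (11) and Lemma A.1(ii),

$$|E_q(x)|\le C(h+N^{-1/3})\,b^*(x)+CNh^{M+1}.$$

By Cauchy's formula, $b^*(x)$ is at most twice the average of $|b(z,x)|$ over the circle $|z/\tau-1|=\epsilon$. Minkowski's inequality gives the stated bound on $\mathcal G_h$, with $\eta_0=\min\{1/p,1/(3a)\}$. By (8), $E_q$ has a bounded fourth moment, so $\mathcal G_h^c$ contributes $O(h^\infty)$. □

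**Proof of Lemma 3.5.** Write $b=b_{\rm lin}+b_{\rm rem}$, where $b_{\rm lin}(z,x)=\langle\nabla\theta(x),w_z\rangle$. On the disc $|z/\tau-1|\le1/2$, (8) gives $\|b_{\rm rem}(z)\|_2=O(h^2)$.

In a single-index model, the term of degree $j$ in $Q_x$ is a bounded multiple of $\langle g,u-x\rangle^j$. We have $|\langle g,\Sigma_zg\rangle|\le C/\tau$. Under $P_X$, $\langle g,w_z\rangle$ is centred Gaussian with variance at most $C/\tau$. So Wick's formula gives $\|b_{\rm rem}(z)\|_2=O(1/\tau)$. In both cases, Cauchy's estimate gives $\|\tau b_{\rm rem}'(\tau)\|_2=O(\Delta)$.

Next,

$$b_{\rm lin}(\tau)+t\tau b_{\rm lin}'(\tau)=-\sum_k\zeta_ku_k,\qquad u_k=c_k\sqrt{\lambda_k}\,\partial_k\theta,\quad c_k=(1-v_k)(1-tv_k).$$

Gaussian integration by parts (see [15, Section 1.3]) gives, for finite sums,

$$\Big\|\sum_k\Big(\zeta_ku_k-\frac{\partial u_k}{\partial\zeta_k}\Big)\Big\|_2^2=\sum_k\|u_k\|_2^2+\sum_{j,k}\int\frac{\partial u_k}{\partial\zeta_j}\frac{\partial u_j}{\partial\zeta_k}\,\mathrm dP_X.$$

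We have $|\partial_j\partial_k\theta|\le C\omega_j\omega_k$, where $\omega_k=1$ in general and $\omega_k=|g_k|$ in a single-index model. Put $\Omega=\sum|c_k|\lambda_k\omega_k^2$. Then $\sum|\partial u_k/\partial\zeta_k|\le C\Omega$, and the double sum is at most $C\Omega^2$ in absolute value. Passing to infinite sums by dominated convergence,

$$\Big\|\sum\zeta_ku_k\Big\|_2=\Big(\sum c_k^2\nu_k\Big)^{1/2}+O(\Omega).$$

Since $|c_k|\lambda_k\le Cv_k/\tau$, we have $\Omega=O(\Delta)$. This proves the first claim. For the second, take for $c_k$ the real and the imaginary part of $(1+z\lambda_k)^{-1}$, both of which are $O(1-v_k)$. □

**Proof of Theorem 4.1.** Put $t=p/q$.

(i) Here $\nu_k\sim\varsigma\kappa k^{-1-a\rho}$ with $1<\rho<2$. A Riemann sum in the variable $y=\kappa\tau k^{-a}$ and (5) give

$$\Psi_t(\tau)\sim\frac{\varsigma\kappa}a\,\Gamma(\rho)\Gamma(2-\rho)\,\mathcal R(t,\rho)(\kappa\tau)^{-\rho}.$$

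The upper bounds on $\alpha$ say exactly that $\Delta^2=o(\tau^{-\rho})$. Apply Theorem 3.2.

(ii) Write $s=\langle g,x\rangle$, $\theta(x)=\theta_0(s)$ and $\Xi=\sum g_k\zeta_k/\sqrt{\lambda_k}$. As $z\to\infty$ in the right half-plane, $z\langle g,w_z\rangle\to-\Xi$ in every $L^r(P_X)$ with $r<\infty$, and $z\langle g,\Sigma_zg\rangle\to\|g\|^2$. By Wick's formula,

$$zb(z)\to b_\infty:=-\theta_0'(s)\,\Xi+\tfrac12\|g\|^2\psi(s)\quad\text{in }L^2,$$

where $\psi=-\partial_y\partial_s^2f_0/\partial_y^2f_0$, evaluated at $(\theta_0(s),s)$. Cauchy's formula gives $\tau^2b'(\tau)\to-b_\infty$. By (4) and Lemmas 3.3 and 3.4,

$$\tau^2MSE_n(q)\to(1-t)^2\|b_\infty\|_2^2,$$

also for $q=\infty$.

It remains to show that $b_\infty\ne0$. Differentiating $\partial_yf_0(\theta_0(s)|s)=0$ twice gives $\psi=\theta_0''+O(|\theta_0'|)$. The conditional mean of $\Xi$ given $s$ is $s\|g\|^2/\upsilon$, where $\upsilon=\langle g,\Lambda g\rangle$. So $b_\infty=0$ would imply $\theta_0''=(2s/\upsilon+O(1))\theta_0'$ on $\mathbb R$. By Gronwall's lemma, either $\theta_0'\equiv0$ or $\ln|\theta_0'(s)|\sim s^2/\upsilon$. Both are excluded, since $\theta$ is nonconstant and has a bounded gradient.

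(iii) Write $\theta(x)=\phi(\|x\|^2)$. At $x$, the function $m_x$ has gradient $2\phi'x$ and Hessian $2\phi'\,\mathrm{Id}+O(1)\,x\otimes x$, where $\phi'=\phi'(\|x\|^2)$ is bounded and nonzero.

Let $|z/\tau-1|\le1/2$. The rank-one part contributes $O(1)(\langle x,w_z\rangle^2+\langle x,\Sigma_zx\rangle)$ to $b(z)$, which has $L^2$ norm $O(h^4+1/\tau)$. The terms of degree at least three contribute $O(h^3)$. So, in $L^2$,

$$b(z)=\phi'\,\big\{2\langle x,w_z\rangle+\langle w_z,w_z\rangle+\operatorname{tr}\Sigma_z\big\}+o(h^2).$$

Under $P_X$, the brace has mean $-z^{-1}\sum v_k(z)^2$ and standard deviation $O(\sqrt N/\tau)=o(h^2)$. Cauchy's formula and (3) give

$$b(\tau)+t\tau b'(\tau)=-\frac{\phi'}\tau\sum_kv_k^2\big(1-t+2t(1-v_k)\big)+o(h^2)=-\phi'\,\frac{a-1}{a+1}\Big(1-\frac2q\Big)h^2+o(h^2).$$

We conclude by (4) and Lemmas 3.3 and 3.4. □

**Proof of Theorem 4.2.** For $a\le3$, sharpness follows from Theorem 4.1(iii). For $a>3$, take a location model with $\theta(x)=\sin\langle g,x\rangle$ and $g_k=k^{-\alpha/2}$, and let $\alpha\downarrow1$ in (6). These models satisfy (H6).

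For the lower bound, note that $\mathcal R(p,1)=(a^2+3)/(3(a-1)^2)$. Since $p>2$, the function $\mathcal R(p,\cdot)$ increases on $[1,2]$. Write $\tau_n\asymp(\ln n)^a$ for the value of $\tau$ at sample size $n$.

*1. Reduction to $b$.* Put $r_0=M_0/a$, and choose $M$ so large that $(Nh^{M+1})^2=O(\tau^{-r_0-1})$. Let

$$B(\tau)=\|b(\tau)\|_2,\qquad B_1(\tau)=\|b(\tau)+p_\tau\tau b'(\tau)\|_2,\qquad\rho=\sup\{r:B^2=O(\tau^{-r})\}.$$

By (8), $\rho>0$. Let $0<r<\rho$. On the disc $|z/\tau-1|\le1/2$, the function $\ln\|b(z)\|_2$ is subharmonic and at most $C$. On the real diameter it is at most $C-\frac r2\ln\tau$. In each half-disc, the diameter has harmonic measure at least $1-C\epsilon$ at points with $|z/\tau-1|\le\epsilon$. The two-constants theorem gives $\|b(z)\|_2\le C\tau^{-(1-C\epsilon)r/2}$ at those points. For small $\epsilon$, Lemma 3.4 then yields

$$\|E_q\|_2^2=O(\tau^{-r-\eta_0}+\tau^{-r_0-1}).$$

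If $\rho>r_0$, then (4) gives $MSE_n(\infty)=O(\tau_n^{-r_0})$, contrary to (H6). So $\rho\le r_0$. Taking $r$ close to $\rho$, we find $\eta_1>0$ such that, almost surely, $MSE_n(\infty)^{1/2}-B(\tau_n)$ and $MSE_n(1)^{1/2}-B_1(\tau_n)$ are both $O(\tau_n^{-(\rho+\eta_1)/2})$.

Suppose that the lower bound fails with positive probability. Then, for some $c_1>0$ with $c_1^2<\min\{1,\mathcal R(p,1)\}$,

$$B_1(\tau)\le c_1B(\tau)+C\tau^{-(\rho+\eta_1)/2}\tag{14}$$

at $\tau=\tau_n$ for all large $n$. Both $B$ and $B_1$ are Lipschitz in $\ln\tau$, by Cauchy's estimates and the definition of $p_\tau$. Also $\ln(\tau_{n+1}/\tau_n)=O(1/n)=O(h^\infty)$. So (14) holds for all large $\tau$.

*2. The case $p\rho\ge4$.* Fix $0<\eta<\eta_1$. We claim that there are arbitrarily large $\tau$ at which

$$B^2\ge\tau^{-\rho-\eta}\qquad\text{and}\qquad\frac{\mathrm d\ln B^2}{\mathrm d\ln\tau}\le-\rho+\eta.$$

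Indeed, $\tau^{\rho+\eta}B^2$ is unbounded. If it falls below 1 at arbitrarily large $\tau$, use the points where it comes down to 1. Otherwise the first inequality holds eventually. The second must then hold at arbitrarily large $\tau$, or else $B^2\ge c\tau^{-\rho+\eta}$ eventually, contrary to the definition of $\rho$.

At such points, the Cauchy–Schwarz inequality gives

$$\frac{B_1}B\ge-\frac{\langle b+p_\tau\tau b',b\rangle_{L^2}}{B^2}\ge\frac{p_\tau(\rho-\eta)}2-1.$$

By (14), $c_1\ge p(\rho-\eta)/2-1$. Letting $\eta\to0$ gives $c_1\ge1$, a contradiction.

*3. The case $p\rho<4$.* Now $h^4\asymp\tau^{-4/p}$ with $4/p>\rho$. By Lemma 3.5, $\rho=\sup\{r:\Psi_0=O(\tau^{-r})\}$. Since $\lambda_k(1-v_k)^2\le1/\tau$ and $\nabla\theta$ is bounded, $\Psi_0\le C/\tau$. Hence $1\le\rho<2$.

By (14) and Lemma 3.5, there are $c_2<\mathcal R(p,1)\le\mathcal R(p,\rho)$ and $\eta_2>0$ such that

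$$\Psi_p(\tau)\le c_2\Psi_0(\tau)+C\min\{1,\tau^{-\rho-\eta_2}\}\qquad\text{for all }\tau>0.\tag{15}$$

For small $\eta\in(0,\eta_2)$ and $\tau_0>0$, put

$$W(\tau)=\tau^{\rho+\eta}\min\{1,(\tau_0/\tau)^{2\eta}\}.$$

Then $\int_0^\infty\Psi_0W\,\mathrm d\tau/\tau<\infty$. For all $k$ and $\tau_0$, the ratio $W(y/\lambda_k)/W(1/\lambda_k)$ lies between $y^\rho e^{-\eta|\ln y|}$ and $y^\rho e^{\eta|\ln y|}$. Substitute $y=\tau\lambda_k$ in the $k$th term of $\Psi_p$ and of $\Psi_0$. By (5) and dominated convergence,

$$\int_0^\infty\Psi_pW\,\frac{\mathrm d\tau}\tau\ge\big(\mathcal R(p,\rho)-o(1)\big)\int_0^\infty\Psi_0W\,\frac{\mathrm d\tau}\tau$$

as $\eta\to0$, uniformly in $\tau_0$.

Fix $\eta$ such that the factor on the right exceeds $c_2$. Then (15) bounds $\int\Psi_0W\,\mathrm d\tau/\tau$ uniformly in $\tau_0$. Letting $\tau_0\to\infty$ gives $\int\Psi_0\,\tau^{\rho+\eta-1}\,\mathrm d\tau<\infty$. As $\Psi_0$ is nonincreasing, $\Psi_0=O(\tau^{-\rho-\eta})$. This contradicts the definition of $\rho$. □

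**Proof of Theorem 4.4.** Define $h$ and $N$ by (2). Then $N\asymp\ln n$ and $h^4\asymp J^{1-a}\asymp(\ln n)^{-2(a-1)}$. Let $\Pi$ be the projection on the span of $e_1,\dots,e_J$. With the Gaussian kernel, $\mathbb E_K=\mathbb E_\tau$ and $\Phi_x=L_x(\tau)$. Direct computation gives

$$\mathrm{Var}_\tau\beta=\sum_{k\le J}(1-v_k)\zeta_k^2=-\mathbb E_\tau\beta,\qquad\mathrm{Cov}_\tau(X,\beta)=-\Pi w_\tau.$$

Let $m$ have bounded first and second derivatives. By Gaussian integration by parts, the population local linear smoother is

$$\mathcal Sm=\mathbb E_\tau m+\mathrm{Cov}_\tau(m,\beta)=\mathbb E_\tau\big[m(X)-\langle\nabla m(X),\Pi w_\tau\rangle\big].$$

Taylor's formula at $x$ gives

$$\mathcal Sm-m(x)=\langle\nabla m(x),(\mathrm{Id}-\Pi)w_\tau\rangle+O(\delta^2(\tau,x)).\tag{16}$$

Restrict $\mathcal G_h$ by the conditions $J/2\le\sum_{k\le J}\zeta_k^2\le2J$ and $\|(\mathrm{Id}-\Pi)x\|^2\le CJ^{1-a}$. By Bernstein's inequality, this removes a set of measure $O(e^{-cJ})$. On the remaining set, (16) is $O(h^2)$. Apply this to $m=\partial_y^jf(y|\cdot)$ for $j=0,1,2$. By Lemma A.2, the maximizer of $\mathcal Sf(y|\cdot)$ is within $O(h^2)$ of $\theta(x)$.

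On the same set, $\mathrm{Var}_\tau\beta=\sum_{k\le J}\zeta_k^2-O(N)\asymp J$ and $|\beta|\le CJ^{(a+1)/2}d$. By (9), $-\ln\Phi_x\sim aN$. Thus all four bounds in (13) hold. The proof of Lemma 3.3 used only these bounds, (12) and Lemma A.2. It therefore shows that the stochastic error is $O(h^\infty)$ in $L^2(P_X)$, almost surely. Hence $\|\theta_n^{\rm sc}-\theta\|_2^2=O(h^4)$. □
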